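# The Price of Quasar-Convexity in Private Optimization: Smaller Gradients and Tight Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the cost of differential privacy depends on the parameter $q$ of a $q$-quasar-convex empirical loss. Let $\nu=\sqrt{d\ln(1/\delta)}/\varepsilon n$ be the optimal convex rate. Lowy, Ullman and Wright obtain excess risk $O(\nu/q)$, and their warm-start framework turns this into gradient norm $\widetilde O(\nu/q^{1/3})$. First, we give a polynomial-time algorithm with gradient norm $O(\nu/q^{1/4})$. Second, we show that it needs only star-shaped sublevel sets, the limiting case $q=0$. For this class it achieves $O(\nu^{3/4})$ in polynomial time and $\widetilde O(d^{5/8}/\varepsilon n)$ with an inefficient warm start, improving on $O(\nu^{2/3})$ and $\widetilde O(d^{2/3}/\varepsilon n)$. Third, we prove that the optimal excess risk is $\Theta(\min\{1,\nu/q,\,d/\varepsilon n\})$ for algorithms that see the data only through the empirical loss. The same bound holds for all algorithms when $n$ is exponentially large.

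## 1 Introduction

A trained model can disclose the records it was trained on (Carlini et al., 2021). *Differential privacy* (DP) (Dwork et al., 2006) limits such disclosure at some cost in accuracy. For convex empirical losses
$$\widehat F_X(w):=\frac1n\sum_{i=1}^n f(w,x_i),\qquad w\in\mathbb R^d,$$
this cost is known. Both the excess risk (Bassily et al., 2014; Steinke and Ullman, 2016) and, up to logarithms, the gradient norm (Arora et al., 2023) have optimal rate
$$\nu:=\frac{\sqrt{d\ln(1/\delta)}}{\varepsilon n}.$$
In this section we treat the Lipschitz, smoothness and distance parameters as constants.

Without convexity, the known rates are slower. The best known polynomial-time algorithms reach gradient norm about $\nu^{2/3}$ (Arora et al., 2023; Tran and Cutkosky, 2022). Lowy, Ullman and Wright (2024), henceforth LUW, observed that a private *warm start* with excess risk $\psi$ improves this to $\nu+\psi^{1/3}\nu^{2/3}$. Warm-starting with the exponential mechanism gives $\widetilde O(d^{2/3}/\varepsilon n)$.

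**Quasar-Convex Loss Functions.** A loss is *$q$-quasar-convex* about a minimizer $w^*$ (Hardt et al., 2018; Hinder et al., 2020) if
$$\langle\nabla\widehat F_X(w),w-w^*\rangle\ge q\big(\widehat F_X(w)-\widehat F_X(w^*)\big)\quad\text{for all }w. \tag{1}$$
LUW showed that noisy gradient descent has excess risk $O(\nu/q)$ on this class. Their framework therefore gives gradient norm $\widetilde O(\nu/q^{1/3})$. (Their Corollary 5.3 states $\nu/q$; we compare with the stronger bound that their proof yields.)

These rates are near-optimal for constant $q$, but they blow up as $q\to0$. Yet (1) remains a strong condition at $q=0$, where it says that every sublevel set is star-shaped about $w^*$. Without privacy, a small $q$ costs only running time. This leads us to ask:

> **Question 1.** How much accuracy does a small $q$ cost under DP? Does the warm-start framework pay the right price?

**Contribution 1.** For stationary points, the framework overpays. We give a polynomial-time DP algorithm with gradient norm $O(\nu/q^{1/4})$.

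**Contribution 2.** Our algorithm also works at $q=0$. There it achieves $O(\nu^{3/4})$ in polynomial time, and $\widetilde O(d^{5/8}/\varepsilon n)$ after an inefficient warm start.

**Contribution 3.** For excess risk, we prove a lower bound of $\Omega(\min\{1,\nu/q,d/\varepsilon n\})$, which is tight up to a constant. Once $q\le\sqrt{\ln(1/\delta)/d}$, it equals the risk achievable for arbitrary Lipschitz losses. The bound holds for every $n$ if the algorithm is *aggregate*, meaning that it depends on $X$ only through the function $\widehat F_X$. It holds for every algorithm if $n\ge d^{Cd}/\varepsilon$. It places no limit on computation.

Table 1 lists these results.

| Measure and class | Previous | This work |
|---|---|---|
| Gradient norm, $q$-quasar-convex, polynomial time | $\widetilde O(\nu/q^{1/3})$ | $O(\nu/q^{1/4})$ |
| Gradient norm, star-shaped, polynomial time | $O(\nu^{2/3})$ | $O(\nu^{3/4})$ |
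| Gradient norm, star-shaped | $\widetilde O(d^{2/3}/\varepsilon n)$ | $\widetilde O(d^{5/8}/\varepsilon n)$ |
| Excess risk, $q$-quasar-convex | $\Omega(\nu)$, $O(\nu/q)$ | $\Theta(\min\{\nu/q,d/\varepsilon n\})$ |

*Table 1. All rates are capped at 1. The lower bound in the last row is for aggregate algorithms or large $n$.*

### 1.1 Our Approach

DP-SPIDER (Arora et al., 2023) privatizes gradient differences, which is cheap between nearby points. Its errors accumulate, so it periodically pays for a fresh gradient. We tether the iterates to a center $z$ with a quadratic penalty, so that one fresh gradient at $z$ serves many restarts. The iterates may then stall where the tether balances a large gradient. In that event, star-shapedness guarantees that a gradient step on $z$ makes substantial progress toward $w^*$. Hence few centers are needed.

For the lower bound, we index losses by the vertices of a cubic graph with no short cycles. Each loss is a well surrounded by a plateau. Crossing an edge changes the loss by $O(1/k)$ and moves its minimizer by $O(1/\sqrt k)$. We can therefore tilt the plateau toward the minimizer with slope $q\approx1/\sqrt k$ without increasing the order of the sensitivity. Any point in the well confines the vertex to a forest. A random walk leaves a forest at linear speed, and this yields a tracing attack.

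### 1.2 Roadmap

Section 2 fixes notation. Section 3 presents and analyzes the algorithm, and Section 4 derives the stationarity rates. Section 5 states the lower bound. Appendix A discusses related work, and Appendix B proves the lower bound.

## 2 Preliminaries

**Assumptions and Notation.** Norms are Euclidean, and $\lesssim$ hides absolute constants. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. We write $F=\widehat F_X$ and $F^*=\inf F$, and take $\varepsilon\le1$ and $0<\delta\le1/2$.

**Assumption 2.1.** For every record $x$, the function $f(\cdot,x)$ is $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$.

**Definition 2.2 (Star-shaped losses).** $F$ is *star-shaped* about $w^*$ if $\langle\nabla F(w),w-w^*\rangle\ge0$ for all $w$.

Such a $w^*$ is a global minimizer. Throughout, $D$ is a known bound on $\|w^*\|$, and $\kappa:=\beta D/L$. Our algorithms are private on every data set. Condition (1) and Definition 2.2 are used only for accuracy.

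Every quasar-convex loss is star-shaped, but the converse fails. For example, the squared loss of a sigmoid neuron with labels generated by $w^*$ is star-shaped and bounded. A nonconstant loss satisfying (1) with $q>0$ is unbounded.

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(X)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in S)+\delta$$
for all events $S$ and all $X,X'$ that differ in one record. Privacy parameters add under composition. Set $\bar\nu:=12\nu$, and let $\mathrm{Noise}(J,b)$ denote a fresh sample from $\mathcal N(0,(Jb^2\bar\nu^2/d)\,\mathbf I_d)$.

**Lemma 2.3.** *Suppose an algorithm accesses $X$ through at most four types of adaptive queries. Each query is an average over records of vectors of norm at most $b$, where $b$ is determined by earlier answers. If each query of a type used at most $J$ times is answered with $\mathrm{Noise}(J,b)$ added, then the algorithm is $(\varepsilon,\delta)$-DP.*

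*Proof.* We use three facts from Bun and Steinke (2016). A Gaussian mechanism with sensitivity $\Delta$ and variance $s^2$ is $\Delta^2/2s^2$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP. Here $\Delta\le2b/n$, so $\varrho\le8d/(n\bar\nu)^2=\varepsilon^2/(18\ln(1/\delta))$, which suffices. ∎

## 3 Our Tethered Algorithm

The algorithm runs for $R$ epochs. Each epoch has a fixed center and consists of $S$ phases of $m$ steps.

> **Algorithm 1: Tethered DP-SPIDER**
>
> **Input:** initialization $w_0$, tether strength $\lambda$, integers $R,S,m$.
>
> Set $z_1=w_0$, $\eta=1/(\lambda m)$ and $T=RSm$. For $j=1,\dots,R$:
>
> 1. $\gamma_j=\nabla F(z_j)+\mathrm{Noise}(R,L)$.
> 2. For $t\in I_j:=\{(j-1)Sm,\dots,jSm-1\}$:
>    - If $m\mid t$: $\ \nabla_t=\gamma_j+\nabla F(w_t)-\nabla F(z_j)+\mathrm{Noise}(RS,\beta\|w_t-z_j\|)$.
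>    - Otherwise: $\ \nabla_t=\nabla_{t-1}+\nabla F(w_t)-\nabla F(w_{t-1})+\mathrm{Noise}(T,\beta\|w_t-w_{t-1}\|)$.
>    - $w_{t+1}=w_t-\eta v_t$, where $v_t=\nabla_t+\lambda(w_t-z_j)$.
> 3. $z_{j+1}=z_j-\frac1{2\lambda}\Big(\frac1{Sm}\sum_{t\in I_j}\nabla F(w_t)+\mathrm{Noise}(R,L)\Big)$.
>
> **Return:** $w_{\rm priv}$, uniform among $w_0,\dots,w_{T-1}$.

**Theorem 3.1 (Stationary Points of Star-Shaped Losses).** *Algorithm 1 is $(\varepsilon,\delta)$-DP for every fixed $w_0$. Suppose $F$ is star-shaped about $w^*$, and the possibly random initialization satisfies $\mathbb EF(w_0)-F^*\le\psi$ and $\mathbb E\|w_0-w^*\|^2\le4D^2$. Choose*
$$S=1600+\Big\lceil\tfrac1\kappa\sqrt{\tfrac{\psi}{LD\nu}}\Big\rceil,\quad R=\lceil168\kappa^2S\rceil,\quad\lambda=\frac{RL\bar\nu}D,\quad m=\Big\lceil\frac{2(\beta+\lambda)}\lambda\Big\rceil .$$
*Then*
$$\mathbb E\|\nabla F(w_{\rm priv})\|\lesssim(L+\beta D)\,\nu+(\beta^2LD\psi)^{1/4}\,\nu^{3/4}.$$

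*Proof.* Privacy follows from Lemma 2.3.

For $t\in I_j$, put $g_t=\nabla F(w_t)$, $p_t=\lambda(w_t-z_j)$ and $e_t=\nabla_t-g_t$. Thus $g_t+p_t=v_t-e_t$. Let $\mathsf G,\mathsf P,\mathsf V,\mathsf E$ be the averages over $t<T$ of $\mathbb E\|g_t\|^2$, $\mathbb E\|p_t\|^2$, $\mathbb E\|v_t\|^2$, $\mathbb E\|e_t\|^2$, respectively. All are finite. Put $\mathsf Y=\mathsf G+\mathsf P+\mathsf V$ and
$$\sigma^2=RL^2\bar\nu^2=\lambda^2D^2/R.$$

*Step 1: the centers.* By star-shapedness,
$$\langle g_t,z_j-w^*\rangle\ge\langle g_t,z_j-w_t\rangle=\frac{\|g_t\|^2+\|p_t\|^2-\|v_t-e_t\|^2}{2\lambda}.$$
Expanding the update of $z_j$ and applying Jensen's inequality to the averaged gradient gives
$$4\lambda^2\,\mathbb E\big[\|z_{j+1}-w^*\|^2-\|z_j-w^*\|^2\big]\le\sigma^2-\frac1{Sm}\sum_{t\in I_j}\mathbb E\big[\|g_t\|^2+2\|p_t\|^2-2\|v_t-e_t\|^2\big].$$
Averaging over $j$ and using $\mathbb E\|z_1-w^*\|^2\le4D^2$, we get
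$$\mathsf G+2\mathsf P\le4\mathsf V+4\mathsf E+17\sigma^2. \tag{2}$$

*Step 2: the gradient estimates.* Consider a phase $I=\{t_0,\dots,t_0+m-1\}$ of epoch $j$. Any two of $w_{t_0},\dots,w_{t_0+m}$ are at squared distance at most $\eta^2m\sum_{t\in I}\|v_t\|^2$. Hence, for $t_0\le s\le t_0+m$,
$$\lambda^2\|w_s-z_j\|^2\le\frac2m\sum_{t\in I}\big(\|p_t\|^2+\|v_t\|^2\big). \tag{3}$$
For $s\in I$, the error $e_s$ is the noise in $\gamma_j$ plus the noise added so far in this phase. These terms are martingale differences, so
$$\mathbb E\|e_s\|^2\le\sigma^2+RS\beta^2\bar\nu^2\,\mathbb E\|w_{t_0}-z_j\|^2+T\beta^2\bar\nu^2\eta^2\sum_{t\in I}\mathbb E\|v_t\|^2.$$
We have $T\eta^2m=RS/\lambda^2$ and $RS\beta^2\bar\nu^2/\lambda^2=\kappa^2S/R\le1/168$. Applying (3) and averaging,
$$\mathsf E\le\sigma^2+\frac{2\mathsf P+3\mathsf V}{168}\le\sigma^2+\frac{\mathsf Y}{56}. \tag{4}$$

*Step 3: descent.* The function $\Phi_j(w)=F(w)+\frac\lambda2\|w-z_j\|^2$ is $(\beta+\lambda)$-smooth, and $\nabla\Phi_j(w_t)=v_t-e_t$. Since $\eta(\beta+\lambda)\le1/2$,
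$$\Phi_j(w_{t+1})\le\Phi_j(w_t)-\tfrac\eta2\|v_t\|^2+\eta\|e_t\|^2.$$
At the end of epoch $j$, with $w=w_{jSm}$, moving the center raises the potential by
$$\Phi_{j+1}(w)-\Phi_j(w)\le\frac\lambda2\Big(\frac{\|w-z_j\|^2}{40}+41\|z_{j+1}-z_j\|^2\Big).$$
Bound the first term by (3), enlarging the sum to all of $I_j$. Bound the second using the update of $z_j$. The expected total of these increases, divided by $\eta T=RS/\lambda$, is then at most
$$\frac{\mathsf P+\mathsf V}{40}+\frac{41(\mathsf G+\sigma^2)}{8S}\le\frac{\mathsf Y+\sigma^2}{40}.$$
Since $\Phi_1(w_0)=F(w_0)$ and $\Phi_R\ge F^*$, telescoping gives
$$\mathsf V\le\frac{2\psi\lambda}{RS}+2\mathsf E+\frac{\mathsf Y+\sigma^2}{20}. \tag{5}$$

*Step 4: combining.* By (2), $\mathsf Y\le5\mathsf V+4\mathsf E+17\sigma^2$. Substituting (5) and then (4) gives $\mathsf Y\le\mathsf Y/2+10\psi\lambda/(RS)+32\sigma^2$. Therefore
$$\mathsf G\lesssim\frac{\psi L\nu}{DS}+(1+\kappa^2S)L^2\nu^2\lesssim L^2\nu^2\Big(1+\kappa^2+\kappa\sqrt{\tfrac\psi{LD\nu}}\Big).$$
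Finally, $\mathbb E\|\nabla F(w_{\rm priv})\|\le\sqrt{\mathsf G}$. ∎

When $\kappa=1$, $\psi\le LD$ and $\nu\le1$, the algorithm evaluates $O(\nu^{-3/2})$ gradients of $F$.

## 4 Improved Rates for Stationary Points of Quasar-Convex and Star-Shaped Losses

We use two warm starts. The first is LUW's Proposition 5.2, with full batches. The second combines the exponential mechanism (McSherry and Talwar, 2007) with localization (Feldman et al., 2020; Ganesh et al., 2023). We include proofs to record the bounds in the form we need.

**Lemma 4.1.** *There are aggregate $(\varepsilon,\delta)$-DP algorithms whose outputs satisfy $\mathbb E\|w_0-w^*\|^2\le4D^2$ and, respectively:*

*(a) $\mathbb EF(w_0)-F^*\lesssim LD\nu/q$, if $F$ is $q$-quasar-convex about $w^*$;*

*(b) $\mathbb EF(w_0)-F^*\lesssim LDd/\varepsilon n$, if $w^*$ minimizes $F$.*

*Proof.* (a) Starting from $y_0=0$, take $J=\lceil\nu^{-2}\rceil$ gradient steps, adding $\mathrm{Noise}(J,L)$ to each gradient. Use step size $h=D/(L\sqrt{J(1+J\bar\nu^2)})$. This is private by Lemma 2.3. By (1),
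$$\mathbb E\|y_{t+1}-w^*\|^2\le\mathbb E\|y_t-w^*\|^2-2hq\,\mathbb E[F(y_t)-F^*]+D^2/J.$$
Telescoping gives both claims for an iterate chosen uniformly from $y_0,\dots,y_{J-1}$.

(b) Start with the ball of radius $D$ about the origin. In round $i=0,1,\dots$, the current set lies in a ball of radius $D_i=2^{-i}D$ with center $y_i$. Cover this ball by $5^d$ closed balls of radius $D_i/2$, and intersect each with the current set. Select a nonempty piece using the exponential mechanism with budget $\varepsilon_i=2^{-i/2}\varepsilon/4$ and cost $\min_{\rm piece}F-F(y_i)$.

The cost has sensitivity $2LD_i/n$. So the minimum of $F$ over the current set rises by $O(LD_id/\varepsilon_in)$ in expectation. These losses sum to $O(LDd/\varepsilon n)$, and the budgets sum to less than $\varepsilon$. After $\lceil\log_2n\rceil$ rounds, output any point of the current set. ∎

Splitting the privacy budget between Lemma 4.1 and Theorem 3.1 gives parts (a) and (c) below. For part (b), take $w_0=0$ and $\psi=LD$.

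**Corollary 4.2.** *There are $(\varepsilon,\delta)$-DP algorithms with*
$$\mathbb E\|\nabla F(w_{\rm priv})\|\lesssim(L+\beta D)\nu+\sqrt{L\beta D}\cdot\alpha,$$
*where*

*(a) $\alpha=\nu/q^{1/4}$ for $q$-quasar-convex $F$, in polynomial time;*

*(b) $\alpha=\nu^{3/4}$ for star-shaped $F$, in polynomial time;*

*(c) $\alpha=d^{5/8}\ln^{3/8}(1/\delta)/\varepsilon n$ for star-shaped $F$.*

When $\beta D\asymp L$, these are the first three rows of Table 1. For general $\kappa$, part (a) is at least as good as LUW's bound $L\nu(1+(\kappa/q)^{1/3})$ whenever $\kappa\le q^{-1/2}$.

## 5 Optimal Excess Risk for Quasar-Convex Losses

One might hope to improve LUW's stationarity rate simply by finding a better warm start. The next theorem shows that Lemma 4.1 is tight.

Formally, $\mathcal A$ is *aggregate* if $\mathcal A(X)$ and $\mathcal A(X')$ have the same law whenever $\widehat F_X=\widehat F_{X'}$. Examples are the exponential mechanism, output and objective perturbation, full-batch noisy gradient descent, and Algorithm 1.

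**Theorem 5.1 (Lower Bound for Quasar-Convex ERM).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $0<q\le c$, $\delta\le(\varepsilon/100)^2$ and $n\ge1$. There is an $L$-Lipschitz, $(L/D)$-smooth loss $f$ such that the following holds for every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$. If*

*(i) $\mathcal A$ is aggregate, or (ii) $n\ge d^{Cd}/\varepsilon$,*

*then for some $X$, the loss $\widehat F_X$ is $q$-quasar-convex about a minimizer $w^*$ with $\|w^*\|\le D$, and with probability at least $1/4$,*
$$\widehat F_X(\mathcal A(X))-\widehat F_X(w^*)\ge c\,LD\min\Big\{1,\ \frac\nu q,\ \frac d{\varepsilon n}\Big\}.$$

The proof is in Appendix B. Lemma 4.1 and the algorithm that outputs $0$ match all three terms. So, under (i) or (ii), LUW's bound $\psi^{1/3}\nu^{2/3}$ cannot be improved by replacing these warm starts. Corollary 4.2 gains by changing the second stage.

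**Challenges of Further Improvements.** Case (ii) determines the minimax risk for fixed $d,q,\varepsilon,\delta$ as $n\to\infty$. However, the bound exceeds the convex rate only when $\ln(1/\delta)\ll d$, which in case (ii) forces $\delta\gg1/n$. We therefore do not exclude a non-aggregate algorithm that trades $1/q$ for factors of $\log n$. Also, Theorem 5.1 concerns risk only. For the gradient norm we know no lower bound beyond the convex one, $\Omega(\nu)$.

## 6 Conclusion

For aggregate algorithms, and for all algorithms in the large-sample limit, the private excess risk of quasar-convex losses grows linearly in $1/q$ until it reaches the rate for general Lipschitz losses. The gradient norm grows at most as $q^{-1/4}$, and it benefits from star-shaped sublevel sets even when $q=0$.

Two questions remain. First, is the exponent $1/4$ optimal? Second, can an algorithm that inspects individual records beat Theorem 5.1 when $n$ is polynomial in $d$?

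# Appendix

## A Further Discussion of Related Work

**Quasar-Convex and Star-Shaped Losses.** Hinder et al. (2020) show that deterministic first-order methods need a number of queries proportional to $1/q$. That is a bound on computation, whereas Theorem 5.1 applies to algorithms that know the entire loss. Ahookhosh et al. (2026) study non-private proximal methods for this class. Definition 2.2 is the Minty condition for $\nabla F$, and is closely related to variational coherence (Zhou et al., 2017).

**Algorithmic Ingredients.** Our center update is a noisy hybrid proximal extragradient step (Solodov and Svaiter, 1999). Liu et al. (2021) analyze inexact proximal methods under the Minty condition, with a penalty large enough to make each subproblem strongly monotone. Our $\lambda$ is typically far below $\beta$, so our subproblems remain non-convex and share one budget of function decrease. The gradient estimator adds a level to DP-SPIDER (Fang et al., 2018; Arora et al., 2023), in the manner of nested variance reduction (Zhou et al., 2018).

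**Lower Bound Ingredients.** Tracing arguments for approximate DP originate with Bun et al. (2014). We obtain the factor $\sqrt{\ln(1/\delta)}$ through group privacy, as Steinke and Ullman (2016) do. Manurangsi (2024) uses graphs of large girth in a lower bound for private facility location. Our construction also draws on two ideas from coarse geometry. Graphs of large girth fail "property A" (Willett, 2011), and suitable covers of them nevertheless embed in Hilbert space (Arzhantseva et al., 2012).

## B Proof of Theorem 5.1

By scaling, assume $L=D=1$. Symbols introduced here are local to this appendix.

### B.1 A graph whose squared distances are nearly linear functionals

Fix an integer $k\ge2$. The universal cover of a connected cubic graph $G$ is the infinite cubic tree $\mathbb T$. Objects attached to vertices of $G$ lift to $\mathbb T$. Let $\rho$ be the distance in $\mathbb T$ divided by $k$.

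**Lemma B.1.** *For every $\eta\in(0,1)$ there is $C_\eta\ge1$ such that the following holds for all $k\ge2$. There are a connected cubic graph $G$ with at most $k^{C_\eta k}$ vertices, a dimension $p\le C_\eta k$, unit vectors $u_v\in\mathbb R^p$, and $C_\eta$-Lipschitz affine functions $b_v$, such that $\|u_v-u_{v'}\|\le2/\sqrt k$ for adjacent $v,v'$, and*
$$|b_y(u_z)-\rho(y,z)^2|\le\eta\big(1+\rho(y,z)^3\big)\quad\text{for all }y,z\in\mathbb T.$$

*Proof.* Let $\varphi=2\pi/\lceil2\pi\sqrt{k/\eta}\rceil$ and $\vartheta=-k\ln\cos\varphi$. Since $x^2/2\le-\ln\cos x\le x^2$ on $[0,1]$, we have $\vartheta\in[\eta/8,\eta]$.

By Erdős and Sachs (1963), there is a cubic graph $G_0$ with girth greater than $8k/\eta$ and $2^{O(k/\eta)}$ vertices. Let $Q$ be an integer chosen below. Give each edge an independent uniform increment in $\{\pm\varphi\}^{2Q}$, negated when the edge is traversed backwards. Form the graph on $V(G_0)\times(\varphi\mathbb Z/2\pi\mathbb Z)^{2Q}$ in which traversing an edge adds its increment. Let $G$ be a connected component.

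For a vertex $v$ with phases $(s_j,s'_j)_{j\le Q}$, define $u_v=(u_v^1,u_v^2)\in\mathbb C^{2Q}\cong\mathbb R^{4Q}$ and $b_v$ by
$$u_v^1=\frac{(e^{is_j})_j}{\sqrt{2Q}},\qquad u_v^2=\frac{(e^{i(s_j+s'_j)})_j}{\sqrt{2Q}},\qquad b_v(w)=\frac{1-4\langle u_v^1,w^1\rangle+2\langle u_v^2,w^2\rangle}{\vartheta^2}.$$
Adjacent vectors differ by at most $2\varphi\le2/\sqrt k$. Writing $\Delta$ for the change of phase from $y$ to $z$,
$$\vartheta^2b_y(u_z)=\frac1Q\sum_{j}\big(1-2\cos\Delta s_j+\cos(\Delta s_j+\Delta s'_j)\big).$$

Suppose $\rho=\rho(y,z)\le8/\eta$. The path from $y$ to $z$ then uses distinct edges of $G_0$. So the summands are independent, lie in $[-2,4]$, and have mean
$$(1-e^{-\vartheta\rho})^2\in[\vartheta^2\rho^2-\vartheta^3\rho^3,\ \vartheta^2\rho^2].$$
There are $2^{O(k/\eta)}$ such paths in $G_0$. By Hoeffding's inequality and a union bound, for some $Q=O_\eta(k)$ there are increments that put every such average within $\eta\vartheta^2$ of its mean. This proves the claim for these pairs.

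If $\rho>8/\eta$, then $|b_y(u_z)-\rho^2|\le256/\eta^2+\rho^2\le\eta\rho^3$. The bounds on size, dimension and Lipschitz constant follow from the definitions. ∎

### B.2 Star-shaped wells

Let $\|W\|_*$ be the largest of $\sup|W|$, the Lipschitz constant of $W$, and the Lipschitz constant of $\nabla W$.

**Lemma B.2.** *There are absolute constants $C_0\ge1\ge r_0>0$ such that the following holds for all $k\ge2$. There are a connected cubic graph $G$ with at most $k^{C_0k}$ vertices, a dimension $p\le C_0k$, unit vectors $u_v\in\mathbb R^p$, and functions $W_v:\mathbb R^p\to[0,1]$, such that:*

*(a) $\|W_v\|_*\le C_0$. For adjacent $v,v'$, we have $\|W_v-W_{v'}\|_*\le C_0/k$ and $\|u_v-u_{v'}\|\le2/\sqrt k$.*

*(b) If $\|u-u_v\|\le r_0$, then $W_v(u)=0$ and $W_v$ is star-shaped about $u$.*

*(c) For every $w$, the set $\{v:W_v(w)<1\}$ induces a forest in $G$.*

*Proof.* Apply Lemma B.1 with $\eta=10^{-16}$. Put $\theta=10^{-9}$, $M=10^7C_\eta$ and $r_0=1/M$. We work on $\mathbb T$, with distances measured by $\rho$. The functions we define are invariant under deck transformations, so they descend to $G$.

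For a finitely supported probability measure $\mu$ on the vertices of $\mathbb T$, let
$$U_\mu(y)=\mathbb E_{z\sim\mu}\rho(y,z)^2,\qquad J_y(\mu,w)=U_\mu(y)+\theta\,\mathbb E_\mu\rho(y,z)^3+M\|w-\mathbb E_\mu u_z\|.$$
Define $a_y(w)=\inf_\mu J_y(\mu,w)$. This function is convex and $M$-Lipschitz. Taking $\mu$ to be the point mass at $v$ gives
$$a_y(w)\le\rho(y,v)^2+\theta\rho(y,v)^3+M\|w-u_v\|. \tag{6}$$

*Step 1: $y\mapsto a_y(w)$ is locally close to a strongly convex function.* Suppose $a_v(w)\le100$. We claim that some $U=h+U_\mu$, with $h\ge0$, satisfies
$$|a_y(w)-U(y)|\le0.01\quad\text{whenever }\rho(y,v)\le30. \tag{7}$$
For any $U$ of this form, $\sqrt U$ is 1-Lipschitz by Minkowski's inequality.

Suppress $w$ from the notation. If $J_x(\mu)\le2000$ and $\rho(x,y)\le30$, then
$$\big|[J_y(\mu)-U_\mu(y)]-[J_x(\mu)-U_\mu(x)]\big|\le90\,\theta(\sqrt{2000}+30)^2\le10^{-3}.$$
Also, by Lemma B.1,
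$$|U_\mu(y)-b_y|\le\eta(1+2001/\theta)+2000\,C_\eta/M\le10^{-3}.$$
Consequently, $a_x<2000$ implies $a_y-b_y\le a_x-b_x+0.003$.

Now choose $\mu$ with $J_v(\mu)\le a_v+10^{-3}$, and set $h=J_v(\mu)-U_\mu(v)$. For $\rho(y,v)\le30$ we have
$$a_y\le U(y)+10^{-3}\le(\sqrt{101}+30)^2+1<2000.$$
So the last implication applies in both directions, and $|(a_y-b_y)-(a_v-b_v)|\le0.003$. Replacing $b$ by $U_\mu$ and $a_v$ by $J_v(\mu)$ gives (7).

Let $o$ be a vertex minimizing $U$. Along any path in $\mathbb T$, the second differences of $U$ are at least $2/k^2$. Hence, if $x$ lies on the path from $o$ to $y$,
$$U(y)\ge U(x),\qquad\text{and}\qquad U(y)\ge U(x)+\tfrac12\rho(x,y)^2\ \text{ if }\rho(x,y)\ge1. \tag{8}$$
In particular, $\rho(v,o)<15$.

*Step 2: definition of $W_v$.* For an $M$-Lipschitz function $\Gamma$, let
$$\Gamma^\sharp(w)=\sup_{w'}\inf_{w''}\Big\{\Gamma(w'')+\frac{\|w''-w'\|^2}{4r}-\frac{\|w'-w\|^2}{2r}\Big\},\qquad r=\frac1{1200M^2}.$$
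This function is $M$-Lipschitz and $O(1/r)$-smooth (Lasry and Lions, 1986; Attouch and Azé, 1993). The operation fixes constants and commutes with translations. The infimum can be restricted to distance $4Mr$ and the supremum to distance $2Mr$. Thus, for $M$-Lipschitz $\Gamma_1,\Gamma_2$,
$$\Gamma_1\le\Gamma_2\text{ on }B(w,0.005/M)\quad\Longrightarrow\quad\Gamma_1^\sharp(w)\le\Gamma_2^\sharp(w). \tag{9}$$

For a vertex $x$, let $c_x=\min\{a_y:\rho(x,y)\le20\}$. For a directed edge $e$ with tail $x$, let $c_e$ be the same minimum restricted to vertices $y$ on the tail side of $e$. Let $E_v$ be the set of edges directed away from $v$ whose tails are fewer than $k$ steps from $v$.

Fix two nondecreasing $C^\infty$ functions:

- $\chi$ vanishes on $(-\infty,0.1]$, has $\chi'\le1$, and has $\chi'=1$ on $[0.2,\infty)$.
- $\phi$ equals $0$ on $(-\infty,50]$ and $1$ on $[51,\infty)$.

Define
$$\Psi_v=c_v^\sharp+\frac1k\sum_{e\in E_v}\chi\big(c_e^\sharp-c^\sharp_{\mathrm{tail}(e)}\big),\qquad W_v(w)=\begin{cases}\phi(\Psi_v(w))&\text{if }a_v(w)<100,\\1&\text{otherwise.}\end{cases}$$

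*Step 3: a local formula.* Fix $v,w$ with $a_v(w)\le100$, and take $U,o$ from Step 1. Let $\mathcal B=B(w,0.01/M)$ and $\mathcal B'=B(w,0.005/M)$. On $\mathcal B$, estimate (7) holds with error $0.02$. Let $\rho(x,v)\le1$, and let $e$ have tail $x$. By (8), the following hold on $\mathcal B$:

- Every minimizing vertex in $c_x$ is within distance $1$ of $o$. So $c_x=:c$ does not depend on $x$, and $|c-U(o)|\le0.02$.
- If $e$ points toward $o$, then $|c_e-U(x)|\le0.02$, and every minimizing vertex in $c_e$ is within distance $1$ of $x$.
- If $e$ points away from $o$, then $|c_e-U(o)|\le0.02$.

By (9), these identities and bounds on values pass to the smoothed functions on $\mathcal B'$. In particular, edges pointing away from $o$ contribute nothing there.

Let $v=x_0,x_1,\dots$ be the path from $v$ to $o$, staying at $o$ on arrival, and let $e_j=(x_j,x_{j+1})$. On $\mathcal B'$,
$$\Psi_v=\frac1k\sum_{j<k}\Theta_j,\qquad\Theta_j=\begin{cases}c^\sharp+\chi(c_{e_j}^\sharp-c^\sharp)&\text{if }x_j\ne o,\\c^\sharp&\text{if }x_j=o,\end{cases}\qquad|\Theta_j-U(x_j)|\le0.3. \tag{10}$$
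It follows that
$$(\sqrt{U(v)}-1)_+^2-0.3\le\Psi_v(w)\le U(v)+0.3. \tag{11}$$
Hence $W_v=1$ wherever $a_v\ge80$.

*Proof of (a).* Near any point, $W_v$ is either constant or equal to $\phi(\Psi_v)$ with $\Psi_v$ as in (10). So $\|W_v\|_*=O(1)$.

Let $v,v'$ be adjacent. If $a_v(w)$ and $a_{v'}(w)$ both exceed $80$, then $W_v=W_{v'}=1$ near $w$. Otherwise, say $a_v(w)\le80$. Then $a_{v'}(w)<100$ by (7). The symmetric difference of $E_v$ and $E_{v'}$ consists of $(v,v')$, $(v',v)$, and the outermost edges on each side. At most two of these point toward $o$.

Thus, near $w$, the function $\Psi_v-\Psi_{v'}$ is $1/k$ times a signed sum of at most two terms $\chi(c_e^\sharp-c^\sharp)$. Each term has value, Lipschitz constant and smoothness $O(1)$. The identity
$$W_v-W_{v'}=(\Psi_v-\Psi_{v'})\int_0^1\phi'\big(t\Psi_v+(1-t)\Psi_{v'}\big)\,dt$$
gives the required $O(1/k)$ bounds near $w$. They are uniform in $w$, so they hold globally.

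*Proof of (b).* Let $\|u-u_v\|\le1/M$. Then $a_v(u)\le1$ by (6), so $W_v(u)=0$ by (11).

Now suppose $\nabla W_v(w)\ne0$. Then Step 3 applies and $\Psi_v(w)\ge50$, so $U(v)\ge49$. For $\rho(y,v)\le3$ and $w'\in\mathcal B$, we therefore have $a_y(w')\ge15$. On the other hand, $a_y(w'+u-w)\le11$ by (6). By convexity,
$$a_y(w'+t(u-w))\le a_y(w')\quad\text{for }t\in[0,1].$$
The same inequality holds for any minimum $\Gamma$ of functions $a_y$ whose minimizing vertices on $\mathcal B$ lie within distance $3$ of $v$. By (9) and translation invariance, such a $\Gamma$ satisfies $\langle\nabla\Gamma^\sharp(w),u-w\rangle\le0$.

This applies to each $c_{e_j}$ in (10). The vector $\nabla\Theta_j(w)$ is a convex combination of $\nabla c_{e_j}^\sharp(w)$ and $\nabla c^\sharp(w)$. The latter has positive weight only if $x_j=o$ or $c_{e_j}^\sharp(w)-c^\sharp(w)<0.2$. In both cases $U(x_j)-U(o)<1/2$, so $\rho(x_j,o)<1$ by (8). The minimizing vertices of $c$ are then within distance $3$ of $v$ as well. Hence $\langle\nabla\Psi_v(w),u-w\rangle\le0$, and (b) follows because $\phi'\ge0$.

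*Proof of (c).* Suppose $W_v(w)<1$, $W_y(w)<1$ and $\rho(v,y)\le30$. Both $a_v(w)$ and $a_y(w)$ are below $80$. By (7) and (8), both vertices are within distance $13$ of $o$, so $\rho(v,y)\le26$. Hence every component of $\{y\in\mathbb T:W_y(w)<1\}$ is bounded. A cycle in the corresponding subset of $G$ would lift to an infinite path. ∎

### B.3 The hard losses

Let $k_0=\lceil\max\{16/r_0^2,\,5C_0\}\rceil$ and $d'=d/(256C_0)$. Choose
$$\ell=\Big\lfloor\min\Big\{\tfrac12\ln\tfrac1\delta,\ \tfrac{d'}{k_0}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\tfrac{r_0^4}{169q^2},\ \tfrac{d'}\ell\Big\}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{\tfrac{d'}{\ell k}}\Big\rfloor.$$
Put $B=256\ell m^2$ and $g=\min\{n,\lfloor\ell/\varepsilon\rfloor\}$. The hypotheses of the theorem ensure that $\ell,m\ge1$, $k\ge k_0$ and $Bp\le d$.

Take $G$ from Lemma B.2, and subdivide each edge into $m$ segments to obtain $G_m$. Extend $W_v$ and $u_v$ to the new vertices by linear interpolation. A *state* is a tuple $\mathbf x\in V(G_m)^B$. Two states are *neighbors* if they are equal or adjacent in each coordinate.

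Split the first $Bp$ coordinates of $w$ into blocks $w^1,\dots,w^B$. Let $u_{\mathbf x}=(u_{x_1},\dots,u_{x_B},0)/\sqrt B$ and $\Lambda(w)=\sqrt{1+\|w\|^2}-1$. For a scale $A>0$ chosen below, define
$$F_{\mathbf x}(w)=A\Big[\frac1B\sum_{j=1}^BW_{x_j}(\sqrt B\,w^j)+\frac{\Lambda(w-u_{\mathbf x})}{\sqrt k}\Big].$$

**Quasar-convexity.** Since $2/\sqrt k\le r_0/2$, Lemma B.2(b) shows that each interpolated $W_x$ is star-shaped about $u_x$ and vanishes on $B(u_x,r_0/2)$. So $F_{\mathbf x}$ has minimum $0$ at $u_{\mathbf x}$, and $\|u_{\mathbf x}\|\le1$.

The average in brackets is at most $\min\{1,4\|w-u_{\mathbf x}\|^2/r_0^2\}$. Since $\Lambda(y)\ge\min\{1,\|y\|^2\}/3$, this gives $F_{\mathbf x}(w)\le13A\,\Lambda(w-u_{\mathbf x})/r_0^2$. By convexity of $\Lambda$,
$$\langle\nabla F_{\mathbf x}(w),w-u_{\mathbf x}\rangle\ge\frac{A\,\Lambda(w-u_{\mathbf x})}{\sqrt k}\ge\frac{r_0^2}{13\sqrt k}F_{\mathbf x}(w)\ge qF_{\mathbf x}(w).$$

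**Sensitivity.** The scaled block average preserves bounds on Lipschitz and smoothness constants. The first three derivatives of $\Lambda$ are bounded, and neighbors satisfy $\|u_{\mathbf x}-u_{\mathbf x'}\|\le2/(m\sqrt k)$. So there is an absolute constant $C_1$ such that:

- the Lipschitz and smoothness constants of $F_{\mathbf x}$ are at most $C_1A$;
- for neighbors, those of $F_{\mathbf x'}-F_{\mathbf x}$ are at most $C_1A/(km)$.

Set
$$A=\frac1{2C_1}\min\Big\{1,\frac{gkm}n\Big\}\gtrsim\min\Big\{1,\frac{\sqrt{d\ell k}}{\varepsilon n}\Big\}\gtrsim\min\Big\{1,\frac\nu q,\frac d{\varepsilon n}\Big\}. \tag{12}$$

The data universe consists of the functions $F_{\mathbf y}+\frac ng(F_{\mathbf x'}-F_{\mathbf x})$, where $\mathbf y$ is any state and $\mathbf x,\mathbf x'$ are neighbors. The loss of a record at $w$ is its value at $w$. By (12), every record is 1-Lipschitz and 1-smooth.

### B.4 From data sets to states

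**Lemma B.3.** *Under (i) or (ii), there are random data sets $X_{\mathbf x}$ with $\widehat F_{X_{\mathbf x}}=F_{\mathbf x}$ such that $\mathcal M(\mathbf x):=\mathcal A(X_{\mathbf x})$ satisfies*
$$\mathbb P(\mathcal M(\mathbf x)\in S)\le e^\ell\,\mathbb P(\mathcal M(\mathbf x')\in S)+0.02$$
*for all neighbors $\mathbf x,\mathbf x'$ and all events $S$.*

*Proof.* By group privacy, $\mathcal A$ is $(\ell,0.01)$-DP for changes of $g$ records, because $g\varepsilon\le\ell$ and $\delta e^\ell/\varepsilon\le\sqrt\delta/\varepsilon\le0.01$.

(i) Let $X_{\mathbf x}$ consist of $n$ copies of $F_{\mathbf x}$. Replacing $g$ of them by $F_{\mathbf x}+\frac ng(F_{\mathbf x'}-F_{\mathbf x})$ gives a data set with empirical loss $F_{\mathbf x'}$. An aggregate algorithm has the same output law on this data set as on $X_{\mathbf x'}$.

(ii) The graph of neighboring states is connected, and it has $N\le(8mk^{C_0k})^B\le d^{O(d)}$ edges. Orient each edge $e$ from $e^-$ to $e^+$. Fix a root state $\mathbf o$ and a spanning tree.

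An integer flow $\xi$ of value one from $\mathbf o$ to $\mathbf x$ (a circulation if $\mathbf x=\mathbf o$) is determined by its values off the tree, which are unconstrained. Choose these values independently and uniformly from $\{1,\dots,100\}$. Then $|\xi_e|\le101N$ for all $e$, and flow conservation gives
$$F_{\mathbf o}+\sum_e\xi_e(F_{e^+}-F_{e^-})=F_{\mathbf x}.$$

Since $n\ge101N^2g$, we can reserve $101N$ groups of $g$ records for each edge. Fill the first $|\xi_e|$ groups of edge $e$ with the record
$$F_{\mathbf o}+\operatorname{sign}(\xi_e)\,\frac ng\,(F_{e^+}-F_{e^-}).$$
Set all other records to $F_{\mathbf o}$. The resulting data set $X_{\mathbf x}$ has empirical loss $F_{\mathbf x}$.

Sending one more unit of flow along the edge from $\mathbf x$ to $\mathbf x'$ changes one group of records. With probability at least $0.99$, all values off the tree remain in $\{1,\dots,100\}$. On that event, this operation is a probability-preserving injection into the flows defining $X_{\mathbf x'}$. Group privacy now gives the claim. ∎

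### B.5 The tracing attack

Let $S\subseteq V(G)$ induce a forest. Say that $x\in V(G_m)$ is *inside* $S$ if every edge of $G$ containing $x$ has both endpoints in $S$.

**Lemma B.4.** *There is an antisymmetric function $\omega_S$ on the directed edges of $G_m$, with $|\omega_S|\le2$, that has the following property. For $x'$ uniform among the vertices adjacent to $x$, the mean of $\omega_S(x,x')$ is at least $1/(2m)$ if $x$ is inside $S$, and at least $-1/(2m)$ otherwise.*

*Proof.* Root each tree of $S$. For $v\in S$ and an edge $e$ of $G$ at $v$, let $\tau(v,e)=-2$ if $e$ leads to the parent of $v$, and $\tau(v,e)=1$ otherwise. For $v\notin S$, let $\tau(v,e)=0$. Then $\sum_{e\ni v}\tau(v,e)\ge0$ for every $v$.

For $e=vv'$, put $\zeta_e=-\tau(v,e)-\tau(v',e)$. This equals $1$ if both endpoints are in $S$, and it is always at least $-1$. On the $i$-th segment of $e$ from $v$, directed away from $v$, set
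$$\omega_S=\tau(v,e)+(i-\tfrac12)\,\zeta_e/m.$$
The definitions from the two ends of $e$ are negatives of each other, and $|\omega_S|\le2$. The mean at an interior vertex of $e$ is $\zeta_e/(2m)$. The mean at $v\in V(G)$ is at least $\frac13\sum_{e\ni v}\zeta_e/(2m)$. ∎

*Proof of Theorem 5.1.* Suppose, for a contradiction, that $\mathbb P\big(F_{\mathbf x}(\mathcal M(\mathbf x))\le A/8\big)\ge3/4$ for every state $\mathbf x$.

By Lemma B.2(c), each set $S_j(w)=\{v:W_v(\sqrt B\,w^j)<1\}$ induces a forest. Say that $w$ *covers* $\mathbf x$ if $x_j$ is inside $S_j(w)$ for at least $3B/4$ indices $j$.

If $F_{\mathbf x}(w)\le A/8$, then $W_{x_j}(\sqrt B\,w^j)\le1/2$ for at least $3B/4$ indices. For each such $j$, every vertex of $G$ within two edge lengths of $x_j$ lies in $S_j(w)$, since $2C_0/k<1/2$. Hence $w$ covers $\mathbf x$ and all of its neighbors.

Draw $(x_j,x'_j)$, for $j\le B$, independently and uniformly from the directed edges of $G_m$. The pair $(\mathbf x,\mathbf x')$ is exchangeable. Let
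$$Z(\mathbf x,\mathbf x',w)=\sum_{j=1}^B\omega_{S_j(w)}(x_j,x'_j).$$
Condition on $\mathbf x$, and fix any $w$ that covers it. The summands are independent, and $\mathbb EZ\ge B/(4m)$ by Lemma B.4. Hoeffding's inequality gives
$$\mathbb P(Z\le0)\le e^{-B/(128m^2)}=e^{-2\ell}. \tag{13}$$

Consider the event that $w$ covers $\mathbf x'$ and $Z(\mathbf x,\mathbf x',w)>0$.

- If $w=\mathcal M(\mathbf x)$, this event has probability at least $3/4-e^{-2\ell}$, by our assumption and (13).
- If $w=\mathcal M(\mathbf x')$, it has probability at most $e^{-2\ell}$. This is (13) with the states exchanged, since $Z$ is antisymmetric.

Applying Lemma B.3 to each pair $(\mathbf x,\mathbf x')$ and averaging gives
$$\tfrac34-e^{-2\ell}\le e^{-\ell}+0.02,$$
which is false for $\ell\ge1$.

So for some state $\mathbf x$ and some realization of $X_{\mathbf x}$, the excess risk exceeds $A/8$ with probability at least $1/4$. The empirical loss $F_{\mathbf x}$ is $q$-quasar-convex about $u_{\mathbf x}$, and (12) completes the proof. ∎
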